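# KL-Regularized Policy Iteration for Long-Horizon LQR: An Exponential Speed-Up from Averaging the Input Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** KL-regularized policy iteration (KLPI), introduced for the linear quadratic regulator by Bhole et al. [1], updates the gain by a Gauss–Newton step in which an average of past input Hessians replaces the current one. The averaging gave no advantage in their analysis or their simulations. We ask whether it can ever help, and show that in the worst case it helps exponentially. Let $\gamma$ bound the horizon of the optimal closed loop. The standard Gauss–Newton guarantee needs $\gamma\log(1/\varepsilon)$ iterations to shrink the cost gap by a factor $\varepsilon$. We prove that, on a known plant, suitably tempered KLPI needs $O(\log^2\gamma\,\log(\gamma/\varepsilon))$ iterations. This bound has absolute constants, holds in every dimension and from every stabilizing gain, and extends to multiplicative noise. Without the averaging, every constant step size needs $\Omega((\gamma/\log\gamma)^{1/3})$ iterations to halve the gap on some single-input plant. The best worst-case rate of KLPI is of order exactly $1/\log^2\gamma$, and we determine its leading constant within a factor of $1.8$. The speed-up arises because the averaged Hessian bounds the cost of every input perturbation, whereas the current Hessian measures only the cost of white ones.

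## I. Introduction

Policy optimization for the linear quadratic regulator (LQR) improves a stabilizing gain $K$ by repeatedly evaluating it and taking a step. Fazel et al. [2] proved that a Gauss–Newton step of size $\eta\le\frac12$ removes at least the fraction $2\eta/\gamma^\star$ of the cost gap. Here $\gamma^\star$ compares the stationary state covariance of the optimal closed loop with the noise covariance, and it plays the role of a horizon. This guarantee depends on nothing else about the plant or the initial gain. It is weak, however, when the optimal closed loop has a slow mode, even for $\eta=\frac12$, which is Hewer's policy iteration [3].

Bhole et al. [1] obtained a variant of this step from a KL-regularized problem. Their method, KLPI, improves a Gaussian policy against a tempered copy of itself. Its preconditioner is therefore a sum of past input Hessians, discounted by the tempering exponent $\alpha$. They guarantee a fraction of at most $(1-\alpha)/\gamma^\star$ per iteration. In their simulations the averaging was either immaterial or slowed the early iterations, so it appears to be a side effect of the formulation.

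This paper asks what the average of past Hessians knows that the current Hessian does not. The current input Hessian gives the cost of perturbing the input at one sample. Perturbations at different samples can reinforce each other, and a gain update perturbs all samples at once. We show that KLPI's average bounds the cost of *every* sequence of perturbations. As a result, the horizon enters the rate of KLPI only through its logarithm. No constant step size achieves this without the averaging.

**Related work:** Gradient dominance gives rates proportional to $1/\gamma^\star$ in [1], [2], under multiplicative noise [4], and for entropy-regularized Wasserstein policy gradient [5]. Hewer's iteration converges quadratically [3], but only in a neighbourhood that depends on the plant. KLPI is a policy mirror-descent method, and we use the potential and the three-point identity from Lan's analysis of such methods [6]. That analysis also gives a rate limited by the inverse horizon. For unregularized mirror descent on finite Markov decision processes, this limit is unavoidable in dimension-free bounds [7]. The continuous-time regularized flow converges at a rate set by the regularization [8], but a flow gives no iteration count. To our knowledge, no earlier publication bounds the iterations of a policy optimization method for the LQR polylogarithmically in $\gamma^\star$ and uniformly in all other data.

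We use several classical ideas. Proposition 1 is an inequality version, along the iterates, of Kalman's return-difference equality [9]. The logarithm in Proposition 2 is that of triangular truncation [10], which we bound by averaging over diagonal unitaries as in [11]. The recursion behind our lower bounds is a relative of Wilson's Newton iteration for spectral factorization [12], [13].

**Contributions:** (i) We show that KLPI's preconditioner dominates the Hessian of the cost with respect to whole input sequences (Proposition 1). (ii) We prove that KLPI contracts the cost gap at a rate of order $1/\log^2\gamma^\star$, also under multiplicative noise (Theorem 1 and Corollary 1). (iii) We prove that the worst-case rate of the Gauss–Newton iteration is polynomially small for every constant step size (Theorem 2). (iv) We show that the rate in (ii) is optimal for KLPI up to a constant, and that attaining it requires $1-\alpha$ of order $1/\log^2\gamma^\star$ (Theorem 3).

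**Organization:** Section II recalls the two iterations. Section III identifies what the averaged Hessian bounds, and Section IV derives the rate of KLPI. Section V gives the lower bounds, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean, $\ell^2$ or operator norm, $\underline\sigma$ is the smallest singular value, and $|v|_H^2:=v^\top Hv$. The space $\ell^2$ consists of the square-summable input sequences $(v_t)_{t\ge0}$, on which an $m\times m$ matrix acts sample by sample. Integrals $\int\cdot\,d\zeta$ are averages over the unit circle, and logarithms are natural.

## II. Gauss–Newton iteration and KLPI on a known plant

This section fixes the setting, which is that of [1], and states the two iterations that we compare.

**Plant and cost:** The plant is
$$X_{t+1}=AX_t+BU_t+W_t,\qquad W_t\sim\mathcal N(0,\Sigma_W),\tag{1}$$
with $n$ states, $m$ inputs, $(A,B)$ controllable, and independent noise with $\Sigma_W\succ0$. The stage cost is $c(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. The set $\mathcal S$ contains the gains for which $A_K:=A+BK$ is Schur.

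**Matrices of a gain:** For $K\in\mathcal S$, let
$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=\Sigma_W+A_K\Sigma_KA_K^\top .$$
The average cost is $C(K)=\operatorname{Tr}(P_K\Sigma_W)$, the input Hessian is $S_K:=R+B^\top P_KB$, and the slope is $E_K:=RK+B^\top P_KA_K$. A star marks the objects of the optimal gain $K^\star$, whose slope is zero, and $A_\star:=A_{K^\star}$.

**The horizon:** Let $\gamma^\star:=\|\Sigma^\star\|/\underline\sigma(\Sigma_W)$. Throughout, $\gamma$ is an upper bound on $\gamma^\star$, so that
$$\Sigma^\star\preceq\gamma\Sigma_W,\qquad A_\star\Sigma^\star A_\star^\top\preceq(1-1/\gamma)\Sigma^\star.\tag{2}$$
Our rates depend on $\gamma$ through
$$\ell_\gamma:=1+\frac{\log\gamma}{2\pi}.$$

**The two iterations:** Both start from $K_0\in\mathcal S$ and take the steps $K_{g+1}=K_g-H_{g+1}^{-1}E_{K_g}$. For $\eta\in(0,\frac12]$, $\alpha\in[0,1)$ and $\beta:=1-\alpha$, their preconditioners are
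$$\text{Gauss–Newton:}\quad H_{g+1}=S_{K_g}/(2\eta),\tag{3}$$
$$\text{KLPI:}\quad H_{g+1}=\alpha H_g+S_{K_g},\qquad H_0=S_{K_0}/\beta.\tag{4}$$
The initialization in (4) is the one used in the simulations of [1]. The regularization weight of KLPI only scales its probing covariance and plays no role here. The matrix $\beta H_{g+1}$ is a weighted average of past input Hessians, so for $2\eta=\beta$ the two iterations differ only in the averaging. We write $\Delta_g:=C(K_g)-C^\star$ for the cost gap. In both iterations the gains stay in $\mathcal S$ and $\Delta_g$ does not increase (Lemma 1).

## III. What the averaged Hessian bounds

This section introduces the Hessian of the cost with respect to a sequence of perturbations. It shows that KLPI's preconditioner dominates this Hessian, and that such a domination controls the slope.

**The perturbation Hessian:** Apply $u_t=Kx_t+v_t$, with $K\in\mathcal S$ and $v\in\ell^2$, to the noise-free plant from $x_0=0$. By Lemma 2, the total cost is $\langle v,\Pi_Kv\rangle$, where
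$$\Pi_K:=S_K+L_K+L_K^*\succeq0,\qquad (L_Kv)_t:=\sum_{j=1}^tE_KA_K^{j-1}Bv_{t-j}.\tag{5}$$
The input Hessian is the diagonal block of $\Pi_K$. It therefore gives the cost of white probing [1, Proposition 2]. At the optimum, $L_K=0$ and the two Hessians coincide. Away from the optimum, $\Pi_K$ can exceed $S_K$ by an arbitrary factor (Section V-B).

**Proposition 1 (Domination).** *The iterates of KLPI satisfy*
$$a_g\,\Pi_{K_g}\preceq H_g,\qquad a_g:=\frac{1-\alpha^g}{\beta}.$$

*Proof.* See Appendix B. ∎

After a few multiples of $1/\beta$ iterations, the averaged Hessian $\beta H_g$ thus dominates the whole operator $\Pi_{K_g}$, up to a factor close to one. It does so although it is computed from diagonal blocks alone.

**Proposition 2 (Gap and slope under domination).** *Let $K\in\mathcal S$, $H\succ0$ and $a>0$ satisfy $a\Pi_K\preceq H$, and let $V:=\operatorname{Tr}(\Sigma^\star(K-K^\star)^\top H(K-K^\star))$. Then*
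$$C(K)-C^\star\le\frac Va,\qquad \operatorname{Tr}(\Sigma^\star E_K^\top H^{-1}E_K)\le\frac{\ell_\gamma^2}{a^2}\,V.$$

*Proof.* See Appendix B. Along an optimal trajectory, the slope is the upper triangular part of $\Pi_K$ applied to the gain error (Lemma 3). Taking this part costs only the factor $\ell_\gamma$ (Lemma 4). ∎

## IV. The rate of KLPI

This section combines the two propositions with the usual mirror-descent identity.

**The potential:** Let $V_g:=\operatorname{Tr}(\Sigma^\star(K_g-K^\star)^\top H_g(K_g-K^\star))$. Appendix B verifies that
$$V_{g+1}=\alpha V_g-\Delta_g+\operatorname{Tr}(\Sigma^\star E_{K_g}^\top H_{g+1}^{-1}E_{K_g}).\tag{6}$$
The standard argument [6] bounds the last term by $\gamma(\Delta_g-\Delta_{g+1})$, which gives the rate $\min\{\beta,1/\gamma\}$. Propositions 1 and 2 bound it by about $\beta^2\ell_\gamma^2V_g$ instead. The tempering absorbs this amount once $\beta\ell_\gamma^2$ is small.

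**Theorem 1 (Rate of KLPI).** *Let $\gamma^\star\le\gamma$, $K_0\in\mathcal S$ and $\alpha\in(0,1)$.*

*(a) For every $g\ge1$,*
$$\Delta_g\le\frac{5\gamma}{\beta}\,\Delta_0\prod_{k=1}^{g-1}\Big(\alpha+\frac{\ell_\gamma^2}{\alpha a_k^2}\Big).$$

*(b) If $\beta\le1/(4\ell_\gamma^2)$, then, for every $g\ge0$,*
$$\Delta_g\le17\gamma\,(1-\beta/2)^g\,\Delta_0.$$
*In particular, $\beta=1/(4\ell_\gamma^2)$ gives $\Delta_g\le\varepsilon\Delta_0$ for all $g\ge8\ell_\gamma^2\log(17\gamma/\varepsilon)$.*

*Proof.* See Appendix B. ∎

Only $\log\gamma$ enters the choice of $\alpha$, so a crude bound on the horizon suffices. For $\gamma=10^6$ and $\varepsilon=10^{-3}$, Theorem 1 takes $\alpha\approx0.976$ and needs fewer than $2000$ iterations. The guarantee of [2] needs about $7\cdot10^6$.

**Multiplicative noise:** The proof uses only linearity and causality, so it also covers random coefficients. Replace $(A,B)$ in (1) by independent, identically distributed pairs $(A_t,B_t)$ that have finite second moments and are independent of the additive noise. As in [4], let $\mathcal S$ be the set of mean-square stabilizing gains, and take expectations over the coefficients in the definitions of $P_K$, $\Sigma_K$, $S_K$ and $E_K$.

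**Corollary 1 (Multiplicative noise).** *Theorem 1 holds for this plant with the same constants.*

*Proof.* See Appendix B. ∎

## V. Comparing KLPI and Gauss–Newton in the worst case

This section shows that Theorem 1 needs both the averaging and a tempering exponent close to one. We define the compared quantity, construct a family of plants, and then treat each of the two choices.

### A. The compared quantity

For either iteration, let $\varepsilon_g$ be the supremum of $\Delta_g/\Delta_0$ over all plants (1) with $\gamma^\star\le\gamma$ and all $K_0\in\mathcal S\setminus\{K^\star\}$. The *worst-case rate* is
$$\mu:=1-\limsup_{g\to\infty}\varepsilon_g^{1/g}.$$
We mark the two iterations by GN and KL. No guarantee whose constants depend only on $\gamma$ and on $\eta$ or $\alpha$ can have a rate above $\mu$. Theorem 1(a) gives, for $\alpha>0$,
$$\mu^{\rm KL}(\alpha,\gamma)\ge\beta\,(1-\beta\ell_\gamma^2/\alpha).\tag{7}$$

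### B. A family of plants

**A delay line and an oscillator:** Our plants have one input, which feeds a delay line, and a separate oscillator with eigenvalues $z_0,\bar z_0$. Up to a small perturbation, only the input is penalized, so the optimal gain is zero. A gain is described by the symbol $f$ of the Toeplitz operator $\Pi_K$ and by its coefficient $\kappa\in\mathbb C$ on the oscillator. The input Hessian is the mean of $f$, whereas $\|\Pi_K\|$ is its maximum.

Let $\mathcal W_+$ be the set of nonnegative, nonzero functions on the unit circle whose Fourier coefficients $\hat f(j)$ are real and absolutely summable. From $f_0\in\mathcal W_+$ and $\kappa_0=1$, define
$$S_g:=\hat f_g(0),\qquad e_g(z):=\sum_{j\ge1}\hat f_g(j)z^j,$$
$$f_{g+1}=\frac{f_g}{|1+e_g/H_{g+1}|^2},\qquad \kappa_{g+1}=\Big(1-\frac{S_g+e_g(z_0)}{H_{g+1}}\Big)\kappa_g.\tag{8}$$
Here $H_{g+1}$ follows (3) or (4) with $S_g$ in place of $S_{K_g}$. We write $f_g[z_0]:=S_g+2\operatorname{Re}e_g(z_0)>0$ for the Poisson integral of $f_g$ at $z_0$.

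**Proposition 3 (Reduction).** *Let $\gamma\ge2$, let $z_0$ be nonreal with $1-|z_0|^2>1/\gamma$, and let $f_0\in\mathcal W_+$. For either iteration and every $g$,*
$$\varepsilon_g\ge|\kappa_g|^2f_g[z_0]/f_0[z_0].$$
*This holds even if the supremum defining $\varepsilon_g$ is restricted to single-input plants with $A$ Schur and $\Sigma_W=I$.*

*Proof.* See Appendix C. ∎

**Self-similar runs:** The recursion (8) has solutions in which $f_g$ keeps its shape. They come from the conformal map of the unit disc onto the circular segment $\{|w|<1,\ \operatorname{Re}w>\cos\theta\}$. The cost decays slowly when $z_0$ is mapped close to a corner of this segment.

**Proposition 4 (Self-similar runs).** *Let $\gamma\ge2$, $\theta\in(0,\frac\pi2)$, $p_0,p\in(0,\theta)$ and $q>0$ satisfy*
$$e^{\pi q/\theta}\le\gamma\sin(\pi p_0/\theta)\sin(\pi p/\theta),\tag{9}$$
*and let*
$$\bar\mu:=\frac{2\sin\theta\,\sin(\theta+p)}{\cos p+\cosh q}.$$
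*Then $\bar\mu\le1$, and the following hold.*

*(a) If $\tan(p_0/2)=\frac{\eta}{1-\eta}\cot\theta$, then $\varepsilon^{\rm GN}_g\ge(1-\bar\mu)^g$ for every $g$.*

*(b) If $\sin\theta=\sqrt\beta\cos(p_0/2)$, then $\mu^{\rm KL}(\alpha,\gamma)\le\bar\mu$.*

*Proof.* See Appendix C. ∎

With the largest admissible $q$, the rate $\bar\mu$ scales like $\gamma^{-\theta/\pi}$. The two iterations differ in the corner angles they admit. The Gauss–Newton iteration admits $\theta$ close to $\frac\pi2$ for every step size, whereas KLPI forces $\sin\theta<\sqrt\beta$.

### C. The averaging

**Theorem 2 (No step size replaces the averaging).** *For $\gamma\ge25$, every $\eta\in(0,\frac12]$ and every $g\ge1$,*
$$\varepsilon_g^{\rm GN}\ge\max\{0,1-\mu_0\}^g,\qquad \mu_0:=4\min\Big\{\eta,\sqrt{\frac{\log\gamma}{\eta\gamma}}\Big\}\le4\Big(\frac{\log\gamma}{\gamma}\Big)^{1/3}.$$

*Proof.* See Appendix C. ∎

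For every step size there is thus a single-input plant, with an initial gain, on which the Gauss–Newton iteration needs $\Omega((\gamma/\log\gamma)^{1/3})$ iterations to halve the gap. On the same plant and from the same gain, KLPI tuned as in Theorem 1 needs $O(\log^3\gamma)$.

In the self-similar runs, the input Hessian falls by a large factor at every iteration. Bhole et al. noticed that the averaging shortens the step when the Hessian falls, and they measured this as a small loss. Theorem 2 shows what this shortening protects against.

The hard plants depend on $g$, and we do not bound their dimension. Their initial gains are poor in directions that the noise barely excites. Theorem 2 is therefore consistent with the simulations of [1] and with the eventual quadratic convergence of Hewer's iteration on each fixed plant.

### D. The tempering

**Theorem 3 (Optimal tempering).** *Let $\gamma\ge2$ and $\alpha\in[0,1)$.*

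*(a) We have $\mu^{\rm KL}(\alpha,\gamma)\le6\beta\,\gamma^{-\sqrt\beta/4}$. For fixed $\alpha$ and $\gamma\to\infty$, we have $\mu^{\rm KL}(\alpha,\gamma)\le\gamma^{-\arcsin(\sqrt\beta)/\pi+o(1)}$.*

*(b) If $\gamma\to\infty$ and $\sqrt\beta\,\log\gamma/(2\pi)\to x\in[0,\infty)$, then*
$$1-x^2\le\liminf\frac{\mu^{\rm KL}}\beta\le\limsup\frac{\mu^{\rm KL}}\beta\le\frac1{\cosh^2x}.$$

*(c) The best rate $\mu^\star(\gamma):=\sup_\alpha\mu^{\rm KL}(\alpha,\gamma)$ satisfies $1/(8\ell_\gamma^2)\le\mu^\star(\gamma)\le52/\log^2\gamma$. As $\gamma\to\infty$,*
$$\pi^2-o(1)\le\mu^\star(\gamma)\log^2\gamma\le17.4+o(1).$$

*Proof.* See Appendix C. ∎

By (a), every fixed $\alpha$ has a polynomially small worst-case rate. A rate of order $1/\log^2\gamma$ requires $\beta$ of the same order. Increasing $\beta$ far beyond this scale lengthens the steps and yet slows the worst case. The two bounds in (b) agree to second order in $x$, so the constant $2\pi$ in $\ell_\gamma$ cannot be improved in (7).

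## VI. Conclusion

The average of past input Hessians that KLPI inherits from its tempered reference dominates the Hessian with respect to whole input sequences (Proposition 1). This makes the iteration count polylogarithmic in the horizon, uniformly over plants and initial gains (Theorem 1). The count is polynomial without the averaging, for every constant step size (Theorem 2), and also with the averaging if $\alpha$ is held fixed (Theorem 3).

Our results assume exact policy evaluation. We leave open whether the adaptive loop of [1] tolerates $1-\alpha$ as large as $1/\log^2\gamma$, whether the exponent $1/3$ in Theorem 2 is sharp, and whether a step-size schedule fixed in advance can replace the averaging.

## References

[1] A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur, and T. Lefebvre, "KL-regularized policy iteration for adaptive LQR: Gain updates and probing from one policy improvement," arXiv:2611.12741, 2026.

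[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[3] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[4] B. Gravell, P. Mohajerin Esfahani, and T. Summers, "Learning robust control for LQR systems with multiplicative noise via policy gradient," arXiv:1905.13547, 2019.

[5] Z. Zhu, R. Gao, and S. Li, "Wasserstein policy gradient for entropy-regularized linear-quadratic control," arXiv:2608.07433, 2026.

[6] G. Lan, "Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes," *Math. Program.*, vol. 198, 2023.

[7] E. Johnson, C. Pike-Burke, and P. Rebeschini, "Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes," in *Proc. NeurIPS*, 2023.

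[8] B. Kerimkulov, J.-M. Leahy, D. Šiška, Ł. Szpruch, and Y. Zhang, "A Fisher–Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces," arXiv:2310.02951, 2023.

[9] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, 1964.

[10] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[11] R. Bhatia, "Pinching, trimming, truncating, and averaging of matrices," *Amer. Math. Monthly*, vol. 107, 2000.

[12] G. Wilson, "Factorization of the covariance generating function of a pure moving average process," *SIAM J. Numer. Anal.*, vol. 6, 1969.

[13] B. D. O. Anderson, "Covariance factorization via Newton–Raphson iteration," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[14] A. Zygmund, *Trigonometric Series*. Cambridge University Press, 1959.

[15] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

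## Overview of the Appendices

Appendix A recalls three facts about the LQR and proves three short lemmas. Appendix B uses them to prove the upper bounds. Appendix C proves the lower bounds, using Lemmas 2 and 3 to derive the recursion (8).

## Appendix A. Preliminaries

**Lemma 1 (Standard identities [1, Appendix A], [2]).** *Let $K\in\mathcal S$ and $\delta:=K-K^\star$.*

*(i) $C(K)-C^\star=\operatorname{Tr}\big(\Sigma^\star(\delta^\top E_K+E_K^\top\delta-\delta^\top S_K\delta)\big)$.*

*(ii) $D:=P_K-P^\star$ satisfies $D=\delta^\top S^\star\delta+A_K^\top DA_K$ and $D\succeq0$.*

*(iii) If $H\succeq S_K$, then $K':=K-H^{-1}E_K$ lies in $\mathcal S$, and $P_{K'}\preceq P_K-E_K^\top H^{-1}E_K$.*

**Lemma 2 (Cost of a perturbation).** *Let $K\in\mathcal S$, $v\in\ell^2$, $u_t=Kx_t+v_t$ and $x_{t+1}=Ax_t+Bu_t$. With $r_t:=E_KA_K^tx_0$, we have $(E_Kx_t)_t=r+L_Kv$ and*
$$\begin{aligned}\sum_tc(x_t,u_t)&=x_0^\top P_Kx_0+\sum_t\big(|v_t|_{S_K}^2+2v_t^\top E_Kx_t\big)\\&=x_0^\top P_Kx_0+2\langle v,r\rangle+\langle v,\Pi_Kv\rangle.\end{aligned}\tag{10}$$

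*Proof.* The first claim is the solution formula for $x_{t+1}=A_Kx_t+Bv_t$. Since $A_K$ is Schur, $L_K$ is bounded and $(x_t)$ is square-summable. The Lyapunov equation of $P_K$ gives
$$c(x_t,u_t)+|x_{t+1}|_{P_K}^2-|x_t|_{P_K}^2=|v_t|_{S_K}^2+2v_t^\top E_Kx_t.$$
Summing over $t$ gives (10). ∎

**Lemma 3 (Slope along an optimal trajectory).** *Let $K\in\mathcal S$, $x_t=A_\star^tx_0$ and $y_t:=(K-K^\star)x_t$. Then*
$$(E_Kx_t)_t=(S_K+L_K^*)y,\qquad x_0^\top(P_K-P^\star)x_0=\langle y,\Pi_Ky\rangle.$$

*Proof.* By (10) at $K^\star$, the optimal trajectory minimizes the total cost among all square-summable trajectories from $x_0$, and its cost is $x_0^\top P^\star x_0$. Under the gain $K$, this trajectory is generated by $v=-y$. Hence $-y$ minimizes the quadratic function (10), which gives $r=\Pi_Ky$. Inserting $v=-y$ and $r=\Pi_Ky$ into Lemma 2 gives both identities. ∎

**Lemma 4 (Damped triangular part).** *Let $M$ be an operator on $\ell^2$ with blocks $M_{ts}$ and $0\preceq M\preceq I$, and let $\rho\in(0,1)$. The operator $\mathcal T(M)$ with blocks $\rho^{s-t}M_{ts}$ for $s\ge t$, and zero otherwise, satisfies*
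$$\|\mathcal T(M)\|\le1+\frac1{2\pi}\log\frac1{1-\rho^2}.$$

*Proof.* On the complexified space, let $U_\zeta$ be the unitary operator that multiplies $v_t$ by $\zeta^t$. Comparing blocks shows that
$$\mathcal T(M)=\int\frac{U_\zeta MU_\zeta^*}{1-\rho\zeta}\,d\zeta.$$
Since $\mathcal T(I)=I$ and $\|M-I/2\|\le\frac12$, we get $\|\mathcal T(M)\|\le\frac12+\frac12\int|1-\rho\zeta|^{-1}d\zeta$.

The Taylor coefficients of $(1-z)^{-1/2}$ are $b_j=4^{-j}\binom{2j}j$, and $b_j^2\le1/(\pi j)$ for $j\ge1$. Parseval's identity therefore gives
$$\int\frac{d\zeta}{|1-\rho\zeta|}=\sum_{j\ge0}b_j^2\rho^{2j}\le1+\frac1\pi\log\frac1{1-\rho^2}.\qquad∎$$

## Appendix B. Proofs of Sections III and IV

**Proof of Proposition 1:** The idea is to test all past policies on one trajectory. Fix $v\in\ell^2$, and let $(x_t,u_t)$ be the trajectory of $u_t=K_gx_t+v_t$ from $x_0=0$. Its cost is $J:=\langle v,\Pi_{K_g}v\rangle$. For $k\le g$, put $v_t^k:=u_t-K_kx_t$ and $\Phi_k:=\sum_t|v_t^k|_{H_k}^2$.

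The gain update gives $v_t^{k+1}=v_t^k+H_{k+1}^{-1}E_{K_k}x_t$. By (4),
$$|v_t^{k+1}|_{H_{k+1}}^2\ge\alpha|v_t^k|_{H_k}^2+|v_t^k|_{S_{K_k}}^2+2(v_t^k)^\top E_{K_k}x_t.$$
By (10) at $K_k$, the last two terms sum over $t$ to $J$, whatever $k$ is. Hence $\Phi_{k+1}\ge\alpha\Phi_k+J$. Since $\Phi_0\ge0$, we obtain $\langle v,H_gv\rangle=\Phi_g\ge a_gJ$. ∎

**Proof of Proposition 2:** We apply Lemma 3 with two random initial states. First let $x_0$ have the second moment $\Sigma_W$, so that $\sum_t\mathbb E[x_tx_t^\top]=\Sigma^\star$. Then
$$C(K)-C^\star=\mathbb E\langle y,\Pi_Ky\rangle\le a^{-1}\mathbb E\langle y,Hy\rangle=V/a.$$

For the second bound, fix $\rho>0$ with $1-1/\gamma<\rho^2<1$. Let $x_0$ have the second moment $\Sigma^\star-\rho^{-2}A_\star\Sigma^\star A_\star^\top$, which is positive semidefinite by (2). Telescoping gives
$$\sum_t\rho^{-2t}\,\mathbb E[x_tx_t^\top]=\Sigma^\star,$$
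because the remainder after $T$ terms is at most $((1-1/\gamma)/\rho^2)^T\Sigma^\star$. The sequences $\tilde y_t:=\rho^{-t}H^{1/2}y_t$ and $\tilde e_t:=\rho^{-t}H^{-1/2}E_Kx_t$ thus satisfy
$$\mathbb E\|\tilde y\|^2=V,\qquad\mathbb E\|\tilde e\|^2=\operatorname{Tr}(\Sigma^\star E_K^\top H^{-1}E_K).$$

Let $M:=aH^{-1/2}\Pi_KH^{-1/2}$, so that $0\preceq M\preceq I$. The operator $S_K+L_K^*$ consists of the blocks of $\Pi_K$ with $s\ge t$. The first identity of Lemma 3 therefore reads $a\tilde e=\mathcal T(M)\tilde y$. Applying Lemma 4 and letting $\rho^2$ decrease to $1-1/\gamma$ proves the bound. ∎

**Proof of Theorem 1:** We verify (6), bound $V_g$ uniformly in $g$, and then show that $V_g$ contracts. Write $\delta_g:=K_g-K^\star$, and abbreviate $E_g:=E_{K_g}$.

From $\delta_{g+1}=\delta_g-H_{g+1}^{-1}E_g$ we get
$$\delta_{g+1}^\top H_{g+1}\delta_{g+1}=\delta_g^\top(\alpha H_g+S_{K_g})\delta_g-\delta_g^\top E_g-E_g^\top\delta_g+E_g^\top H_{g+1}^{-1}E_g.$$
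Taking the trace against $\Sigma^\star$ and using Lemma 1(i) gives (6).

By Lemma 1(iii) and (2), the last term of (6) is at most
$$\operatorname{Tr}\big(\Sigma^\star(P_{K_g}-P_{K_{g+1}})\big)\le\gamma(\Delta_g-\Delta_{g+1}).$$
Hence $V_g\le V_0+\gamma\Delta_0$ for all $g$. To bound $V_0$, let $D:=P_{K_0}-P^\star$. We have $S_{K_0}=S^\star+B^\top DB$ and $B\delta_0=A_{K_0}-A_\star$. With Lemma 1(ii), this gives
$$\delta_0^\top S_{K_0}\delta_0\preceq\delta_0^\top S^\star\delta_0+2A_{K_0}^\top DA_{K_0}+2A_\star^\top DA_\star\preceq2D+2A_\star^\top DA_\star.$$
By (2), $\beta V_0\le4\operatorname{Tr}(\Sigma^\star D)\le4\gamma\Delta_0$. Therefore
$$V_g\le5\gamma\Delta_0/\beta\qquad\text{for all }g.\tag{11}$$

For $g\ge1$, Proposition 1 allows us to apply Proposition 2 with $H=H_g$ and $a=a_g\ge1$. Together with (6) and $H_{g+1}\succeq\alpha H_g$, this gives
$$\Delta_g\le\frac{V_g}{a_g},\qquad V_{g+1}\le\Big(\alpha+\frac{\ell_\gamma^2}{\alpha a_g^2}\Big)V_g.\tag{12}$$
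Part (a) follows from (12) and from (11) at $g=1$.

For (b), note that $\alpha\ge\frac34$. Let $g_0$ be the least integer with $\alpha^{g_0}\le\frac16$. Then $\alpha^{g_0}\ge\frac18$, and $(1-\beta/2)^{g_0}\ge8^{-1/2}$ because $(1-\beta/2)^2\ge\alpha$. For $g<g_0$, the claim follows from $\Delta_g\le\Delta_0$. For $g\ge g_0$, we have $1/a_g\le\frac65\beta$, so
$$\frac{\ell_\gamma^2}{\alpha a_g^2}\le\frac43\cdot\frac{36}{25}\cdot\frac\beta4<\frac\beta2.$$
Now (11) at $g_0$ and (12) give
$$\Delta_g\le6\gamma(1-\beta/2)^{g-g_0}\Delta_0\le17\gamma(1-\beta/2)^g\Delta_0.\qquad∎$$

**Proof of Corollary 1:** We indicate the changes. An optimal gain with zero slope exists [4]. The identities of Lemma 1 and the second inequality of (2) hold with expectations over the coefficients. In Lemma 1(iii), completing the square gives
$$Q+K'^\top RK'+\mathbb E[A_{K'}^\top P_KA_{K'}]\preceq P_K-E_K^\top H^{-1}E_K.$$
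This inequality certifies mean-square stability, and iterating it bounds $P_{K'}$.

Let $\mathcal F_t$ be generated by the coefficients before time $t$ and by an independent Gaussian vector, from which we build the initial states in the proof of Proposition 2. Replace $\ell^2$ by $\bigoplus_tL^2(\mathcal F_t;\mathbb R^m)$. Define $L_Kv$ as the sequence $(E_Kx_t)_t$ generated by $v$ from $x_0=0$, and $r$ as the sequence generated by $x_0$ with $v=0$. The operator $L_K$ is strictly lower triangular. It is bounded, because the response to $v_j$ decays geometrically in $L^2$ by independence and mean-square stability.

The one-step identity in the proof of Lemma 2 holds in expectation, since $(A_t,B_t)$ is independent of $\mathcal F_t$. Lemmas 2 and 3 and Proposition 1 follow as before, with expected costs. Lemma 4 holds on any orthogonal sum of Hilbert spaces. The remaining steps use only (2) and the fact that $Y\mapsto\mathbb E[A_\star YA_\star^\top]$ is linear and order preserving. ∎

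## Appendix C. Proofs of Section V

Let $\mathcal W$ be the Banach algebra of functions on the circle with absolutely summable Fourier coefficients. We use three classical facts.

- **(F1)** Functions in $\mathcal W$ without zeros are invertible, and inversion is continuous. Positive functions in $\mathcal W$ have logarithms in $\mathcal W$ (Wiener–Lévy [14]).
- **(F2)** A positive trigonometric polynomial with real Fourier coefficients equals $|T|^2/R$, where $R>0$ and $T$ is a real polynomial with $T(0)=1$ and no zeros in the closed disc (Fejér–Riesz).
- **(F3)** A conformal map of the disc onto the interior of a rectifiable Jordan curve has absolutely summable Taylor coefficients, and it maps the circle onto that curve [15, Ch. 3].

**Proof of Proposition 3:** We first reduce to rational $f_0$, then realize (8) on a plant with $Q=0$, and finally perturb this plant.

*Reduction to rational symbols.* Both iterations have $H_{g+1}\ge S_g$. On the circle, and hence on the closed disc,
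$$\operatorname{Re}(1+e_g/H_{g+1})\ge1-\frac{S_g}{2H_{g+1}}\ge\frac12.\tag{13}$$
By (F1), the recursion (8) stays in $\mathcal W_+$ and depends continuously on its initial data.

The functions $R/|T|^2$ of (F2) are dense in $\mathcal W_+$. To see this, add a small positive constant to $f_0$, and approximate the reciprocal of the sum by its Fourier partial sums. We may therefore assume that $f_0=R/|T_0|^2$.

*The plant.* Choose $d\ge\max\{1,\deg T_0\}$ and $b>0$. Let $Z$ be the $d\times d$ lower shift matrix and $\mathbf e_1$ the first unit vector. Let $\Lambda$ be a real normal $2\times2$ matrix with eigenvalues $z_0,\bar z_0$. Take the input weight $R$ and
$$A=\begin{bmatrix}Z/2&0\\0&\Lambda\end{bmatrix},\qquad B=\begin{bmatrix}b\,\mathbf e_1\\0\end{bmatrix},\qquad Q=0,\qquad\Sigma_W=I.$$
Then $K^\star=0$, $P^\star=0$ and $\gamma^\star\le\max\{4/3,\,1/(1-|z_0|^2)\}<\gamma$. The proofs of Lemmas 2 and 3 apply to this plant without change.

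Let $o$ be a unit vector with $\Lambda o=z_0o$. To a gain $K=[k\ \ h]$ we associate
$$T(z):=1-\sum_{j=1}^db\,2^{1-j}k_jz^j,\qquad\kappa:=ho.$$
Since $\det(I-zA_K)=T(z)\det(I-z\Lambda)$, the gain is stabilizing exactly when $T$ has no zeros in the closed disc. Let $K_0$ be the real gain with $T=T_0$ and $\kappa=1$.

From $x_0=0$, the generating functions of $u$ and $v=u-Kx$ satisfy $v=Tu$. Hence $\Pi_K$ is the Toeplitz operator with symbol $f=R/|T|^2$. By (5), $S_K=\hat f(0)$, and $L_K$ is multiplication by $e(z)=\sum_{j\ge1}\hat f(j)z^j$.

The step $K'=K-E_K/H$ gives $u-K'x=v+L_Kv/H$, so $T'=(1+e/H)T$. By (13), $K'$ is stabilizing, and its symbol is the one in (8).

Next apply Lemma 3, extended to complex states, with $x_0=(0,o)$. Then $y_t=\kappa z_0^t$, and
$$E_Kx_0=(S_K+e(z_0))\kappa,\qquad x_0^*P_Kx_0=\frac{|\kappa|^2f[z_0]}{1-|z_0|^2}.$$
The first identity gives the update of $\kappa$ in (8). Since $o,\bar o$ are orthonormal, the oscillator block of $P_K$ has trace $2x_0^*P_Kx_0$.

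Changing $b$ only rescales the delay-line coordinates. It leaves $T_g$ and $\kappa_g$ unchanged, and the delay-line block of $P_{K_g}$ is proportional to $b^{-2}$. Therefore
$$\Delta_g/\Delta_0\to|\kappa_g|^2f_g[z_0]/f_0[z_0]\qquad\text{as }b\to\infty.$$

*The perturbation.* Fix $b$ and $g$. Replace $Q$ by $\epsilon I$ and the zero block of $B$ by $\epsilon(1,0)^\top$. The two diagonal blocks of $A$ are now controllable and have disjoint spectra, so the plant satisfies the assumptions of Section II.

As $\epsilon\to0$, we have $P^\star\preceq P_{K=0}\to0$. Thus $K^\star\to0$, $C^\star\to0$, and $\gamma^\star<\gamma$ for small $\epsilon$. The first $g$ iterates and their costs are continuous in $\epsilon$ at zero, because the unperturbed iterates are stabilizing. So $\varepsilon_g$ is at least the unperturbed ratio $\Delta_g/\Delta_0$. Letting $b\to\infty$ completes the proof. ∎

**Proof of Proposition 4:** We construct a solution of (8) that keeps its shape, and then match it to each iteration.

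*The conformal map.* Let $\varphi$ map the disc conformally onto the strip $0<\operatorname{Re}\varphi<\theta$, with $\varphi(0)=p_0$ and $\varphi'(0)>0$. By symmetry, it has real coefficients. Put
$$N:=\cos\theta+\sin\theta\,\tan(\varphi/2),\qquad\nu:=N(0)\in(\cos\theta,1).$$
For $\varphi=s+it$, we have $\tan(\varphi/2)=(\sin s+i\sinh t)/(\cos s+\cosh t)$. This gives
$$\operatorname{Re}N-\cos\theta=\frac{\sin\theta\sin s}{\cos s+\cosh t},\qquad1-|N|^2=\frac{2\sin\theta\sin(\theta-s)}{\cos s+\cosh t},$$
$$1-|2\cos\theta-N|^2=\frac{2\sin\theta\sin(\theta+s)}{\cos s+\cosh t}.\tag{14}$$
Hence $N$ maps the disc conformally onto $\{|w|<1,\ \operatorname{Re}w>\cos\theta\}$. By (F3),
$$f:=2\nu(\operatorname{Re}N-\cos\theta)\in\mathcal W_+.$$
Every point of the circle is mapped to the chord or to the arc of the segment, so at every such point $f=0$ or $|N|=1$.

*The oscillator.* Let $z_0:=\varphi^{-1}(p+iq)$, which is nonreal because $q>0$. By (14), $|2\cos\theta-N(z_0)|^2=1-\bar\mu$, and in particular $\bar\mu\le1$.

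The function $e^{i\pi\varphi/\theta}$ maps the disc conformally onto the upper half-plane. Let $\omega_0$ and $\omega$ be its values at $0$ and $z_0$, so that $|\omega|<|\omega_0|=1$. Then (9) gives
$$1-|z_0|^2=\frac{4\operatorname{Im}\omega\operatorname{Im}\omega_0}{|\omega-\bar\omega_0|^2}>e^{-\pi q/\theta}\sin\frac{\pi p}\theta\sin\frac{\pi p_0}\theta\ge\frac1\gamma.$$
Thus Proposition 3 applies to $z_0$.

*One step.* The symbol $f$ has $S=2\nu(\nu-\cos\theta)$ and $e=\nu(N-\nu)$. Suppose that a step of (8) from $f$ uses the preconditioner $\nu^2$. Then $1+e/\nu^2=N/\nu$, so the step gives
$$f'=\nu^2f/|N|^2=\nu^2f,\qquad\kappa'=\nu^{-1}(2\cos\theta-N(z_0))\,\kappa.\tag{15}$$
It therefore multiplies $|\kappa|^2f[z_0]$ by exactly $1-\bar\mu$. Moreover, (8) is invariant under a common scaling of the symbol and the preconditioner.

*Part (a).* The hypothesis states that $\nu=\cos\theta/(1-\eta)$, which is equivalent to $S/(2\eta)=\nu^2$. From $f_0=f$, every Gauss–Newton step is thus a scaled copy of (15). Proposition 3 gives (a).

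*Part (b).* The hypothesis is equivalent to
$$\alpha=\cos^2\theta-\sin^2\theta\tan^2(p_0/2)=2\nu\cos\theta-\nu^2,$$
that is, to $\alpha+S=\nu^2$. From the symbol $f$ and $H=1$, every step of KLPI is thus a scaled copy of (15). This pair does not satisfy the initialization in (4), so we approach it by one preliminary step.

We have $f\le2\nu(1-\cos\theta)=\beta-(1-\nu)^2$. For $0<\epsilon<(1-\nu)^2/2$, the function $F:=1-(1+\alpha)(f+\epsilon)$ therefore satisfies
$$\alpha^2+(1-\nu)^2/2\le F<1.$$
Let $O$ be the outer function with $|O|^2=F$ on the circle and $O(0)>0$. By (F1), it lies in $\mathcal W$, and it has real coefficients. On the closed disc, $|O|^2$ obeys the same bounds as $F$. Put $\lambda:=\alpha/O(0)\in[0,1)$ and
$$\psi(z):=\frac{z+\lambda}{1+\lambda z}\,O(z),\qquad f_0:=(1+\alpha)\frac{1-|\psi|^2}{|1+\psi|^2}=\beta+2\operatorname{Re}\Big(\frac{1+\alpha}{1+\psi}-1\Big).$$
Then $f_0\in\mathcal W_+$. Since $\psi(0)=\alpha$, we have $S_0=\beta$ and $e_0=(1+\alpha)/(1+\psi)-1$. Now (4) gives $H_0=H_1=1$, and (8) gives
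$$f_1=f+\epsilon,\qquad\kappa_1=\frac{(1+\alpha)\psi(z_0)}{1+\psi(z_0)}.$$

Two bounds hold uniformly in $\epsilon$. Since $\lambda$ is real, $|\kappa_1|\ge|\psi(z_0)|/2\ge(1-\nu)|\operatorname{Im}z_0|/6$. Since $f_0$ has mean $\beta\le1$, the Poisson formula gives $f_0[z_0]\le2/(1-|z_0|)$.

Fix $g\ge1$ and let $\epsilon\to0$. By (15) and the continuity of (8),
$$|\kappa_g/\kappa_1|^2f_g[z_0]\to(1-\bar\mu)^{g-1}f[z_0].$$
Proposition 3 thus gives $\varepsilon_g^{\rm KL}\ge c_0(1-\bar\mu)^{g-1}$ with a constant $c_0>0$ that does not depend on $g$. This proves (b). ∎

**Proof of Theorem 2:** With $f_0\equiv1$ and any admissible $z_0$, the recursion (8) gives $f_g\equiv1$ and $\kappa_g=(1-2\eta)^g$. Hence $\varepsilon_g^{\rm GN}\ge(1-2\eta)^{2g}$, which proves the bound with $4\eta$.

For the other bound, let $\xi:=2\eta\gamma/\log\gamma\le\gamma$. If $\xi\le1$, there is nothing to prove. Otherwise take
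$$\theta:=\frac\pi2-\frac1{\log\gamma}\ge\frac{2\pi}5,\qquad p:=\frac\theta2,\qquad q:=\frac\theta\pi\log\xi,$$
and define $p_0$ by the hypothesis of Proposition 4(a). Since $\eta\le\frac12$, we have $p_0\le\pi-2\theta\le\theta/2$. Hence
$$\sin\frac{\pi p_0}\theta\ge\frac{4p_0}\pi\ge2\tan\frac{p_0}2\ge2\eta\cot\theta\ge\frac{2\eta}{\log\gamma},$$
so (9) holds. Since $e^{1/\pi}<\sqrt2$,
$$\bar\mu\le4e^{-q}=4\xi^{-1/2}\xi^{1/(\pi\log\gamma)}\le4e^{1/\pi}\xi^{-1/2}\le4\sqrt{\frac{\log\gamma}{\eta\gamma}}.$$
Proposition 4(a) now gives the second bound. Finally, the minimum in $\mu_0$ is largest when its two arguments agree, which happens at $\eta=(\log\gamma/\gamma)^{1/3}$. ∎

**Proof of Theorem 3:** For $\sigma\in(0,\frac12]$, the equation $\sin\theta=\sqrt\beta\cos(\sigma\theta/2)$ has a unique solution $\theta\in(0,\frac\pi2)$. If $\gamma\sin^2(\pi\sigma)>1$, then Proposition 4(b) with $p=p_0=\sigma\theta$ gives
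$$\mu^{\rm KL}\le\frac{2(1+\sigma)\beta}{\cos(\sigma\theta)+\cosh q},\qquad q=\frac\theta\pi\log\big(\gamma\sin^2(\pi\sigma)\big).\tag{16}$$
Here we used $\sin((1+\sigma)\theta)\le(1+\sigma)\sin\theta$ and $\sin^2\theta\le\beta$.

For (a), take $\sigma=\frac12$. Then $\theta\ge\sqrt\beta\cos(\pi/8)\ge\pi\sqrt\beta/4$, and (16) gives $\mu^{\rm KL}\le6\beta e^{-q}\le6\beta\gamma^{-\sqrt\beta/4}$. The second claim of (a) follows from (16) because $\theta\to\arcsin\sqrt\beta$ as $\sigma\to0$.

In the regime of (b), $\beta\to0$ and $\beta\ell_\gamma^2\to x^2$, so the lower bound follows from (7). For fixed $\sigma$, we have $\theta/\sqrt\beta\to1$ and $q\to2x$. Thus (16) gives $\limsup\mu^{\rm KL}/\beta\le(1+\sigma)/\cosh^2x$, and we let $\sigma\to0$.

For (c), Theorem 1(b) gives $\mu^\star\ge1/(8\ell_\gamma^2)$. With $y:=\sqrt\beta\log\gamma/4$, part (a) gives
$$\mu^{\rm KL}\log^2\gamma\le96y^2e^{-y}<52.\tag{17}$$
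Part (b) with $x^2=\frac12$ gives $\liminf\mu^\star\log^2\gamma\ge4\pi^2x^2(1-x^2)=\pi^2$.

For the upper limit, take any sequence of pairs $(\alpha,\gamma)$ with $\gamma\to\infty$. Pass to a subsequence along which $\sqrt\beta\log\gamma/(2\pi)\to x\in[0,\infty]$. If $x=\infty$, the middle term of (17) tends to zero. Otherwise (b) bounds the upper limit of $\mu^{\rm KL}\log^2\gamma$ by $4\pi^2x^2/\cosh^2x$. This is less than $17.4$, because $x/\cosh x<0.663$ for all $x$. ∎
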